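# When Do Two Moments Suffice for an Intrinsic Nonlinear Filter?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A diffusion on a manifold is observed at discrete times. The state noise, the observation noise and the initial uncertainty are all of size $\gamma$. A filter which retains only a centre and a covariance can represent the conditional law after one step to within $O(\gamma)$ in total variation. We ask when it can do better, for all initial covariances and all sampling intervals. Gaussian laws in the normal coordinates of a torsion-free connection achieve $o(\gamma)$ if and only if the noise covariance is parallel, the drift is affine, and the Fisher information of the sensor is a Killing tensor. For an elliptic diffusion observed through an immersion, we then allow every smooth, asymptotically Gaussian family parametrized by centre and covariance. Some such family achieves $o(\gamma)$ if and only if the information is a Killing tensor and the drift satisfies two explicit tensor equations. In Euclidean space these equations are the zero-noise limit of the Beneš–Yau conditions, and on a compact manifold they force the drift to be a Killing field. The error $o(\gamma^2)$ is attainable if and only if, in addition, the noise metric is flat and the sensor is totally geodesic.

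**AMS SUBJECT CLASSIFICATION:** Primary: 60G35, 93E11. Secondary: 58J65, 53B20

**KEY WORDS:** intrinsic nonlinear filter, moment closure, Killing tensor, Codazzi tensor, Beneš filter, small noise expansion

# 1 Overview

Darling's GI Filter [5], [6] passes a point and a covariance tensor from one observation to the next. We investigate when these two objects describe the conditional law more accurately than linearization guarantees. The setting and the results are as follows.

## 1.1 State Process and Observation

All data are smooth. The state $X$ is a non-exploding diffusion on a connected $n$-manifold $N$, with generator

$$\xi+\gamma^2L,\qquad L\equiv\tfrac12\alpha^{ij}\partial_i\partial_j+b^i\partial_i .$$

The vector field $\xi$ is complete, with flow $\phi_t$. The noise covariance $\alpha$ is positive semi-definite, of constant rank.

The sensor is a map $\psi:N\to M$, where $M$ is a complete Riemannian manifold with positive injectivity radius. At time $\delta$ we observe

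$$Y\equiv\exp_{\psi(X_\delta)}(\gamma\eta).$$

Here $\eta$ is a standard Gaussian tangent vector, otherwise independent of $X$. It is conditioned on $\gamma|\eta|<r_0$, for a fixed $r_0$ below the injectivity radius. If $M$ is Euclidean we may take $r_0=\infty$. The interval $\delta$ stays fixed as $\gamma\to0$.

Let $J$ be the pull-back by $\psi$ of the metric of $M$, so that $\gamma^{-2}J$ is the Fisher information of an observation, to leading order. We call $J$ a **Killing tensor** for a connection $\nabla$ on $N$ if $(\nabla_vJ)(v,v)=0$ for all $v$. Equivalently, $\psi$ sends geodesics to curves of constant speed.

## 1.2 The Closure Problem

The recursion in [6] rests on the fact that third moments remain $O(\gamma^4)$; see (62) and (68) there. However, a quadratic distortion of a Gaussian law also produces third moments of this size, and it moves the law by an amount of order $\gamma$ in total variation. So that estimate does not say that skewness is absent. Nor does it single out the connection induced by the noise, whose use is an axiom in [5].

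Consider a family of nearly Gaussian laws $\pi_\gamma(m,Q)$, with centre $m$ and leading covariance $\gamma^2Q^{-1}$. We call it **closed to order $k$** if every prior in the family, for every $\delta>0$, gives a posterior within $o(\gamma^k)$ of the family. Definition 3.1 makes this precise. An error $O(\gamma)$ is always attainable. Which models admit a closed family, and in which geometry?

## 1.3 Gaussian Laws in Normal Coordinates

Theorem 4.2 shows that the Gaussian laws in the normal coordinates of a torsion-free connection $\nabla$ are closed to order 1 if and only if

$$\nabla\alpha=0,\qquad \mathcal L_\xi\nabla=0,\qquad J\text{ is a Killing tensor}.\tag{1}$$

Thus for an elliptic diffusion Darling's connection is the only candidate. If the range of $\alpha$ is not integrable, there is no candidate. Under (1), and with $L$ the Laplacian of the connection, Theorem 4.3 gives an explicit filter with error $O(\gamma^2)$ over any fixed number of observations.

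## 1.4 Arbitrary Two-Moment Families

Suppose that $\alpha=g^{-1}$ is nondegenerate and that $\psi$ is an immersion. Let $\nabla$ be the Levi-Civita connection of $g$, and put $h\equiv\mathcal L_\xi g$. The main result, Theorem 6.2, states that some family is closed to order 1 if and only if

$$J\text{ is a Killing tensor},\qquad \nabla h\text{ is totally symmetric},\qquad \nabla\bigl(\mathcal L_\xi h-\tfrac12h^2\bigr)=0.\tag{2}$$

Some family is closed to order 2 if and only if, in addition, $g$ is flat and $\psi$ is totally geodesic. So the best attainable error has order exactly $\gamma$, has order exactly $\gamma^2$, or is $O(\gamma^3)$.

Theorem 5.3 treats arbitrary sensors for Brownian motion on a manifold, and arbitrary position sensors for integrated Brownian motion. In both cases the Killing condition alone decides closure to order 1. For other degenerate or partially observed models we do not classify arbitrary families. We also make no claim about a single prescribed sampling interval, or about uniformity in time.

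## 1.5 Earlier Work

Exact finite-dimensional filters with nonlinear drift were found by Beneš [2]. Those with an estimation algebra of maximal rank in Euclidean space were classified by Yau and his collaborators [14]. Cohen de Lara [4] studied exact filters using the metric of the diffusion. Our hypothesis is much weaker than exactness, since it concerns one term of an expansion. It admits curved state spaces and nonlinear sensors, yet in Euclidean space it already forces the limiting Beneš–Yau form of the drift (Section 6.4).

Two tools are borrowed. One is the Lie algebra generated by prediction and update, due to Brockett and Clark [3] and Mitter [12]. The other is the Hamilton–Jacobi description of the small-noise filter; see Hijab [8] and James and Baras [10].

Picard [13] analyses the accuracy of the Extended Kalman Filter. Kurisaki [11] obtains expansions in small system noise by carrying higher cumulants, which we do not allow. Barrau and Bonnabel [1] identify dynamics on Lie groups whose noiseless error propagates linearly. Ge, van Goor and Mahony [7] construct filters from Gaussian laws in the normal coordinates of a given connection. The paper [15] asks when a single posterior is exactly Gaussian in normal coordinates. Choosing a parametrization to remove the cubic term of a log-likelihood is a classical idea; see Hougaard [9]. The criteria (1) and (2), and the obstruction at order 2, appear to be new.

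# 2 Small Noise Expansions

We first compute how prediction and observation act on a nearly Gaussian law. Throughout, $k$ is 1 or 2, and $\|\cdot\|$ is the total variation norm.

## 2.1 Notation

Take coordinates $v$ centred at $m\in N$, and put $u\equiv v/\gamma$. For a function $q$, let $[q]$ be the probability law on $N$ under which $u$ has density proportional to $e^{-q(u)}$ on the ball $|u|\le\gamma^{-1/4}$. Additive constants in $q$, and in all jets below, are ignored.

The **excess** of $\gamma^j$ times a monomial of degree $d$ in $u$ is $d-j$. An **exponent** is a polynomial

$$q=q_0+\gamma q_1+\dots+\gamma^kq_k$$

whose terms have excess at most 2, and for which the quadratic part of $q_0$ is positive definite. Laws $\nu_\gamma$ **have exponent $q$ at $m$** if $\|\nu_\gamma-[q]\|=O(\gamma^{k+1})$. Sorting by excess gives

$$q(u)=\gamma^{-2}V(\gamma u)+\gamma^{-1}V'(\gamma u)+(\text{terms of excess}\le0).\tag{3}$$

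Here $V$ has degree at most $k+2$ and a nondegenerate minimum at $0$, and $V'$ has degree at most $k+1$. We call $(V,V')$ the **leading jets** of $\nu_\gamma$.

## 2.2 Lemma

*Fix a compact set of quadratic polynomials with positive definite leading part. Let $q,\tilde q$ be polynomials of degree at most $k+2$, whose coefficients lie within $O(\gamma)$ of that set. For small $\gamma$:*

*(i) $\|[q]-[\tilde q]\|$ lies between two positive constant multiples of the largest non-constant coefficient of $q-\tilde q$, in absolute value.*

*(ii) $[q]$ changes by $O(\gamma^{k+1})$ if we add to $q$ a function bounded by $C\gamma^{k+1}(1+|u|)^{k+3}$. The same holds if the ball is replaced by a set lying between two balls about $0$ with radii comparable to $\gamma^{-1/4}$.*

**Proof:** On these sets $\gamma|u|^4=O(\gamma^{1/2}|u|^2)$. Hence $q$, $\tilde q$ and their convex combinations exceed $c|u|^2-C$, and the corresponding densities have uniform Gaussian bounds. Differentiating the normalized density along the segment from $q$ to $\tilde q$ gives the upper bound in (i).

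On the unit ball both densities are bounded above and below. So their $L^1$ distance controls the $L^1$ distance of their logarithms. The lower bound follows, since all norms on polynomials of bounded degree are equivalent.

The function added in (ii) is uniformly bounded on the ball, so (ii) follows from the Gaussian bounds. ◊

In particular, exponents are unique. A change of coordinates $\chi$ fixing $m$ replaces $u$ by $\gamma^{-1}\chi(\gamma u)$. This substitution preserves excess, and the logarithm of its Jacobian has excess at most $0$. Thus having an exponent is an intrinsic property, and $V$ and $V'$ transform as jets of functions at $m$.

## 2.3 Lemma (Prediction)

*If the law of $X_0$ has an exponent at $m$, then the law of $X_t$ has an exponent at $m_t\equiv\phi_t(m)$. Its leading jets satisfy*

$$\partial_tV+\xi V+\tfrac12\alpha(dV,dV)=0,\qquad \partial_tV'+\xi V'+\alpha(dV,dV')=0\tag{4}$$

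*at $m_t$, through orders $k+2$ and $k+1$ respectively. The remainder is locally uniform in the data.*

**Proof:** By subdividing time, we may assume that the orbit lies in a chart. Alter the coefficients of the stochastic differential equation away from the orbit, so that they have compact support. Starting within $O(\gamma^{3/4})$ of $m$, the process reaches the altered region with probability $O(\gamma^j)$ for every $j$, by the Gronwall and Burkholder inequalities. The altered semigroup preserves smooth functions.

Use coordinates $v$ centred at $m_t$ and depending smoothly on $t$. Let $w(t,v)$ be the velocity of the noiseless flow in these coordinates, so that $w(t,0)=0$. The forward equation for a density $e^{-q(t,u)}$ is

$$\partial_tq+\gamma^{-1}w\cdot\partial q+\tfrac12\alpha(\partial q,\partial q)=\tfrac12\alpha^{ij}\partial_i\partial_jq+\gamma\,b'\cdot\partial q+\operatorname{div}w+\gamma^2c .\tag{5}$$

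Derivatives of $q$ are taken in $u$, and the coefficients are evaluated at $v=\gamma u$. Here $b'^i=\partial_j\alpha^{ij}-b^i$, and $c$ is smooth.

Expand (5) in powers of $\gamma$, retaining constant terms for the moment. At order zero, the inverse $P$ of the Hessian of $q_0$ satisfies

$$\dot P=AP+PA^T+\alpha,\qquad A\equiv\partial w(t,0),\tag{6}$$

and so remains positive definite. At order $j\ge1$ we obtain a linear ordinary differential equation for $q_j$ in the space of polynomials of degree at most $j+2$. Solve these for $j\le k$. The right side of (5) has excess at most $0$, so the terms of excess 2 and 1 give (4).

Cut $e^{-q}$ off smoothly between radii $\gamma^{-1/4}$ and $2\gamma^{-1/4}$. The result satisfies the forward equation with a residual of $L^1$ norm $O(\gamma^{k+1})$. Duhamel's formula completes the proof, because a Markov semigroup contracts total variation. ◊

## 2.4 Lemma (Observation)

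*Suppose the state has an exponent at $m$, with leading jets $(V,V')$. Conditional on $Y=\exp_{\psi(m)}(\gamma z)$, it has an exponent at $m$, with leading jets $(V+K_m,\ V'+\kappa_z)$, where*

$$K_m\equiv\tfrac12d(\psi(\cdot),\psi(m))^2,\qquad \kappa_z\equiv-\langle z,\exp^{-1}_{\psi(m)}\psi(\cdot)\rangle .$$

*A perturbation of the prior changes the posterior by at most a constant multiple of its total variation norm. These statements are locally uniform in the data.*

**Proof:** Up to a factor independent of $x$, the likelihood at $y$ is

$$\vartheta(\psi(x),y)^{-1}\exp\bigl(-d(\psi(x),y)^2/2\gamma^2\bigr)$$

when $d(\psi(x),y)<r_0$, and zero otherwise. Here $\vartheta$ is the Jacobian of the exponential map. The likelihood is bounded, and its prior expectation is bounded away from zero. This proves the perturbation statement, and lets us replace the prior by $[q]$.

Expand minus the logarithm of the likelihood in $(\gamma u,\gamma z)$. In the squared distance term, a monomial of degree $j$ in $z$ has excess $2-j$. The terms with $j=0$ and $j=1$ give $K_m$ and $\kappa_z$. The factor $\vartheta$ contributes excess at most $0$. Lemma 2.2(ii) disposes of the remainder. ◊

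We write $\Phi_tV$ for the solution of the first equation in (4), and put $\Theta V\equiv V+K_m$. The map $\Theta$ changes the Hessian $Q$ of $V$ to $Q+J$.

# 3 Closed Families

## 3.1 Definition

A **two-moment family of order $k$** assigns laws $\pi_\gamma(m,Q)$ to each $m\in N$ and each positive definite form $Q$ on $T_mN$. These laws must have an exponent at $m$ with $q_0=\frac12Q(u,u)$. The coefficients of the exponent must be smooth in $(m,Q)$, and the remainder must be locally uniform. Thus the skewness, and for $k=2$ the kurtosis, may be arbitrary smooth functions of the centre and covariance.

Given $(m,Q)$, $\delta>0$ and $z\in T_{\psi(m_\delta)}M$, let $X_0$ have law $\pi_\gamma(m,Q)$. Let $\nu_\gamma$ be the law of $X_\delta$ conditional on $Y=\exp_{\psi(m_\delta)}(\gamma z)$. The family is **closed to order $k$** if, for all such data, there are parameters $(m_\gamma,Q_\gamma)$, staying in a compact set, with

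$$\|\nu_\gamma-\pi_\gamma(m_\gamma,Q_\gamma)\|=o(\gamma^k).$$

Closure to order 2 implies closure to order 1.

### 3.1.a Notation

Let $V_{m,Q}$ be the first of the two leading jets of $\pi_\gamma(m,Q)$. The set $\mathcal S$ of all these jets is the **shape** of the family. Every smooth choice of jets $V_{m,Q}$ with Hessian $Q$ is the shape of a family with $V'=0$. Indeed, one may use the exponent $\gamma^{-2}V_{m,Q}(\gamma u)$ in the normal coordinates of any connection.

Regard $V=V_{m,Q}$ as a polynomial function in a fixed chart, and differentiate it with respect to $(m,Q)$ in a direction $(\mu,\Delta)$. The result $\partial_{\mu,\Delta}V$ is a well-defined $(k+1)$-jet at $m$. Such jets form a vector space $\mathcal T_V$.

The linear part of $\partial_{\mu,\Delta}V$ is $-Q(\mu,v)$. Its quadratic part is $\frac12\Delta(v,v)$ plus a term linear in $\mu$. Hence every 2-jet extends to exactly one element of $\mathcal T_V$.

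## 3.2 Proposition

*If a family is closed to order $k$, then*

$$\Phi_t\mathcal S\subset\mathcal S\ \ (t\ge0),\qquad \Theta\mathcal S\subset\mathcal S,\qquad \kappa_z\in\mathcal T_V\ \text{ for all } V\in\Theta\mathcal S\text{ and all }z.\tag{7}$$

*Conversely, a family with $V'=0$ whose shape satisfies (7) is closed to order $k$, with error $O(\gamma^{k+1})$. For $k=1$ the last condition in (7) is automatic.*

**Proof: Step I.** By Lemmas 2.3 and 2.4, $\nu_\gamma$ has an exponent $q$ at $m_\delta$. Its leading jets are

$$V^+=\Theta\Phi_\delta V_{m,Q},\qquad V'^+=V'_0+\kappa_z,$$

where $V_0'$ does not depend on $z$. Let $Q^+$ be the Hessian of $V^+$, and let $(\bar V,\bar V')$ be the leading jets of $\pi_\gamma(m_\delta,Q^+)$.

Work in a chart centred at $m_\delta$. For bounded $\mu$ and $\Delta$, the law $\pi_\gamma(m_\delta+\gamma\mu,\,Q^++\gamma\Delta)$ is within $O(\gamma^{k+1})$ of $[\tilde q]$, for a polynomial $\tilde q$ which depends smoothly on $(\gamma,\mu,\Delta)$. By (3), the parts of degree $d$ of the two polynomials are

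$$\begin{aligned}q_{(d)}&=\gamma^{d-2}\{V^++\gamma V'^++O(\gamma^2)\}_{(d)},\\ \tilde q_{(d)}&=\gamma^{d-2}\{\bar V+\gamma(\bar V'+\partial_{\mu,\Delta}\bar V)+O(\gamma^2)\}_{(d)},\end{aligned}\tag{8}$$

for $1\le d\le k+2$.

**Step II.** Suppose the family is closed. Both $\nu_\gamma$ and $\pi_\gamma(m_\gamma,Q_\gamma)$ concentrate at scale $\gamma$, so $m_\gamma-m_\delta=O(\gamma)$. By Lemma 2.2(i), the non-constant coefficients of their polynomials agree to within $o(\gamma^k)$. The quadratic terms give $Q_\gamma-Q^+=O(\gamma)$, so (8) applies.

Comparing leading terms in (8) gives $V^+=\bar V$. Comparing the next terms, for $d\le k+1$, gives $V'^+-\bar V'\in\mathcal T_{\bar V}$. Subtracting the case $z=0$, we obtain $\kappa_z\in\mathcal T_{\bar V}$.

Thus $\Theta\Phi_\delta\mathcal S\subset\mathcal S$ for all $\delta>0$. Letting $\delta\to0$ proves the last two conditions in (7). For the first, take $V\in\mathcal S$, and let $V^*\in\mathcal S$ have the same base point and Hessian as $\Phi_\delta V$. Then $\Theta V^*$ and $\Theta\Phi_\delta V$ lie in $\mathcal S$ and have the same 2-jet. So they are equal, and $\Phi_\delta V=V^*$.

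**Step III.** Conversely, assume (7) and $V'=0$. Then $V^+=\bar V$ and $V'^+=\kappa_z$. Consider the equations

$$\tilde q_{(1)}=q_{(1)},\qquad \gamma^{-1}(\tilde q_{(2)}-q_{(2)})=0.$$

At $\gamma=0$ they form an invertible linear system for $(\mu,\Delta)$. The implicit function theorem gives a bounded solution for small $\gamma$.

For this solution, $\partial_{\mu,\Delta}\bar V-\kappa_z$ lies in $\mathcal T_{\bar V}$ and has a 2-jet of size $O(\gamma)$. It is therefore itself $O(\gamma)$. By (8), $q-\tilde q=O(\gamma^{k+1})$, and Lemma 2.2(i) finishes the proof. ◊

# 4 Gaussian Laws in Normal Coordinates

## 4.1 Coordinates Moving with the Flow

Fix a torsion-free connection $\nabla$ on $N$. The **$\nabla$-Gaussian family** consists of the laws of $\exp_m(\gamma U)$, where $U$ is $N(0,Q^{-1})$, conditioned on $Q(U,U)\le\gamma^{-1/2}$. In normal coordinates its exponent is $\frac12Q(u,u)$.

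Along an orbit $m_t$, take normal coordinates $v$ with respect to a parallel frame. The normal coordinates of $\phi_s(\exp_{m_t}v)$ at $m_{t+s}$ are $d\phi_s\,v+\frac12\nabla d\phi_s(v,v)+O(|v|^3)$. Differentiating in $s$ gives

$$w=Av+\tfrac12C(v,v)+O(|v|^3),\qquad A\equiv\nabla\xi,\quad C\equiv\mathcal L_\xi\nabla .$$

Also $\alpha(v)=\alpha+\nabla_v\alpha+O(|v|^2)$. Write the 3-jet of $V$ as $\frac12Q(v,v)+S(v)$, with $S$ cubic. The cubic part of (4) becomes

$$\partial_tS+\partial S\cdot(Av+\alpha Qv)+\tfrac12Q(v,C(v,v))+\tfrac12(\nabla_v\alpha)(Qv,Qv)=0.\tag{9}$$

From now on a subscript on a function of $v$ denotes its homogeneous part of that degree. We abbreviate $K_{m_t}$ to $K$, and put $\Psi(v)\equiv\exp^{-1}_{\psi(m_t)}\psi(\exp_{m_t}v)$. Then $\Psi_1=d\psi\,v$, $\Psi_2=\frac12\nabla d\psi(v,v)$ and $K=\frac12|\Psi|^2$. Hence

$$K_2=\tfrac12J(v,v),\qquad K_3=\langle\Psi_1,\Psi_2\rangle=\tfrac14(\nabla_vJ)(v,v),\qquad K_4=\tfrac12|\Psi_2|^2+\langle\Psi_1,\Psi_3\rangle .\tag{10}$$

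## 4.2 Theorem (Choice of Connection)

*The $\nabla$-Gaussian family is closed to order 1 if and only if (1) holds. In that case the range of $\alpha$ is integrable, and if $\alpha$ is nondegenerate then $\nabla$ is its Levi-Civita connection.*

**Proof:** The shape is $S\equiv0$. By (10), $\Theta$ preserves it if and only if $J$ is a Killing tensor.

The maps $\Phi_t$ preserve it if and only if the sum of the last two terms of (9) vanishes for all $v$ and all $Q>0$. These terms have different degrees in $Q$, so they must vanish separately. For $v\neq0$, the covectors $Qv$ fill an open half-space. Hence the condition is $C=0$ and $\nabla\alpha=0$. Now apply Proposition 3.2.

Finally, the range of a parallel tensor is a parallel distribution, and it is integrable because $\nabla$ has no torsion. The last assertion is the uniqueness of the Levi-Civita connection. ◊

## 4.3 Theorem (A Filter with Error $O(\gamma^2)$)

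*Assume (1), and let $L=\frac12\alpha^{ij}\nabla_i\nabla_j$. Update $(m,Q)$ over an interval of length $\delta$ as follows. Solve (6) in a parallel frame along $m_t$, starting from $P_0=Q^{-1}$. At $m_\delta$, put*

$$Z\equiv\exp^{-1}_{\psi(m_\delta)}Y,\qquad Q^*\equiv P_\delta^{-1}+J-\langle Z,\nabla d\psi\rangle,\qquad \mu\equiv(Q^*)^{-1}d\psi^TZ .\tag{11}$$

*The new centre is $\exp_{m_\delta}\mu$. The new form is the parallel translate of $Q^*$ along the geodesic $s\mapsto\exp_{m_\delta}(s\mu)$.*

*Fix finitely many sampling times $t_j$, a $\nabla$-Gaussian initial law with parameters $(m_0,Q_0)$, and $R>0$. After each observation, the conditional law is within $O(\gamma^2)$ of the $\nabla$-Gaussian law with the computed parameters. The bound is uniform over observations satisfying $d(Y_j,\psi(\phi_{t_j}m_0))\le R\gamma$ for all $j$.*

**Proof:** Take $k=1$. Under the hypotheses, in the coordinates of Section 4.1,

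$$w=Av+O(|v|^3),\qquad \alpha(v)=\alpha+O(|v|^2),\qquad b'=O(|v|).$$

So the coefficients of (5) contain no terms of order $\gamma$. The predicted exponent is therefore $\frac12P_\delta^{-1}(u,u)$.

In normal coordinates on $M$, the squared distance is Euclidean up to terms of degree four, and $\vartheta=1$ up to terms of degree two. With $Z=\gamma z$, the observation thus adds

$$\tfrac12|z-\Psi_1(u)-\gamma\Psi_2(u)|^2$$

to the exponent, up to order $\gamma^2$. The cubic term is $\gamma K_3(u)=0$. What remains is Gaussian, with precision $Q^*$ and mean $\mu/\gamma$.

The point with normal coordinates $v$ at the new centre, in the translated frame, has old coordinates $\mu+v+O((|\mu|+|v|)^3)$. This holds because the Christoffel symbols vanish at the origin. By Lemma 2.2(ii), recentring costs $O(\gamma^2)$.

Each step moves the centre by $O(\gamma)$ relative to the noiseless orbit, so the next $z$ is again bounded. Earlier errors are not increased by prediction, and by Lemma 2.4 they grow by at most a constant factor at each observation. Induction completes the proof. ◊

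**Remark:** The probability of the restriction on the observations tends to 1 as $R\to\infty$, uniformly for small $\gamma$. Under (1) the flow is affine, so the location correction (51) of [6] vanishes. The term $\langle Z,\nabla d\psi\rangle$ in (11) is the usual observed-information term of Laplace's method. It has no counterpart in the covariance formula of [6, Theorem 6.3(iii)].

# 5 A Lie Algebra of Obstructions

A general family can compensate for nonlinearity through its skewness. We now find the nonlinearities for which no compensation is possible.

## 5.1 Construction

Suppose that a shape $\mathcal S$ satisfies (7). Fix an orbit, and use the coordinates of Section 4.1. Introduce a symbol $\epsilon$ with $\epsilon^2=0$, and combine two jets into $W\equiv V+\epsilon V'$. Let

$$\mathcal P\equiv\{(t,W):\ V=V_{m_t,Q}\text{ for some }Q>0,\ \ V'\in\mathcal T_V\}.$$

This manifold is a smooth graph over $t$ and the terms of $W$ of degree at most 2 in $v$.

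The equations (4) preserve $\mathcal P$. Indeed, by (7) the jets $V_{m,Q}$ solve the first equation through order $k+2$, when $(m,Q)$ evolves appropriately. Differentiating in the initial parameters shows that the second equation carries $\mathcal T_V$ to $\mathcal T_{\Phi_tV}$.

The map $\Theta:W\mapsto W+K$ also preserves $\mathcal P$. Differentiating the inclusion $V_{m,Q}+K_m\in\mathcal S$ gives $\partial_{\mu,\Delta}V+\kappa_{d\psi\,\mu}\in\mathcal T_{\Theta V}$. By (7) the second summand lies in $\mathcal T_{\Theta V}$, hence so does the first.

A **Hamiltonian** is a polynomial $f(v,p,\epsilon)$ with coefficients smooth in $t$, and with no terms of total degree less than 2. We discard terms of total degree greater than $k+2$, and terms which involve neither $v$ nor $p$. With the same truncation, $f$ defines a vector field $X_f$ on jets by

$$\dot W=f(v,\partial W,\epsilon).$$

The terms containing second derivatives of $W$ cancel in a commutator, and so

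$$[X_f,X_{f'}]=X_{\{f,f'\}},\qquad \{f,f'\}\equiv\partial_vf\cdot\partial_pf'-\partial_pf\cdot\partial_vf' .$$

The equations (4) describe the flow of $\partial_t-X_H$, where

$$H\equiv w\cdot p+\tfrac12\alpha(v)(p,p).$$

Moreover $[\partial_t-X_H,X_f]=X_{Df}$, with $Df\equiv\partial_tf+\{f,H\}$. For Hamiltonians $f,f'$ independent of $p$, put

$$f\circ f'\equiv\alpha(\partial f,\partial f')=\{f,Df'\}.\tag{12}$$

Let $\mathfrak g$ be the set of Hamiltonians $f$ for which $X_f$ is tangent to $\mathcal P$ on the open subset $Q>J$. It is closed under Poisson brackets, under $D$, and under multiplication by smooth functions of $t$.

## 5.2 Lemma

*(i) The algebra $\mathfrak g$ contains $DK$, $K\circ K$, and $\epsilon\kappa_z$ for every smooth $z=z(t)$.*

*(ii) If $f\in\mathfrak g$ and every term of $f$ has degree at least 3 in $(v,p)$, then $f=0$.*

**Proof:** The map $\Theta$ embeds $\mathcal P$ as an open subset of itself. Hence the pull-back of $\partial_t-X_H$ by $\Theta^j$ is tangent to $\mathcal P$. That pull-back is

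$$\partial_t-X_H-jX_{DK}-\tfrac12j^2X_{K\circ K}.$$

Taking $j=0,1,2$ proves the first two assertions of (i). The third is the last condition of (7), because $\Theta\mathcal S$ is the part of $\mathcal S$ where $Q>J$.

For (ii), evaluate $X_f$ at a point with $V'=0$. It changes neither $t$ nor the terms of degree at most 2 in $v$. Since $\mathcal P$ is a graph over these, $f(v,\partial V,\epsilon)=0$.

Suppose that the coefficient of $\epsilon^0$ or of $\epsilon^1$ in $f$ is nonzero, and let $f_*$ be its part of lowest degree. Then $f_*(v,Qv)=0$ for all $v$ and all $Q>J$. The pairs $(v,Qv)$ fill a set with nonempty interior. So $f_*=0$, a contradiction. ◊

## 5.3 Theorem (Partial Observation)

*Consider either of the following models.*

*(a) $\xi=0$, $\alpha$ is nondegenerate, and $\psi$ is arbitrary. Let $\nabla$ be the Levi-Civita connection.*

*(b) $N=(\mathbb R^d)^r$, with $dx_j=x_{j+1}\,dt$ for $j<r$ and $dx_r=\gamma\,dB$ for a standard Brownian motion $B$, and $\psi$ depends only on $x_1$. Let $\nabla$ be the flat connection.*

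*Some two-moment family is closed to order 1 if and only if $J$ is a Killing tensor for $\nabla$.*

**Proof:** Sufficiency follows from Theorem 4.2. For necessity take $k=1$, and work at a rest point of $\xi$. In (b) every value of $x_1$ occurs at a rest point. In (a) every point is a rest point, and we put $r=1$.

In this proof $v_j$ and $p_j$ denote the $r$ blocks of coordinates. Through degree three,

$$H=\sum_{j<r}v_{j+1}\cdot p_j+\tfrac12|p_r|^2 ,$$

and $K$ depends only on $v_1$. Thus $D$ acts as the derivation determined by

$$Dv_j=v_{j+1}\ (j<r),\qquad Dv_r=p_r,\qquad Dp_j=-p_{j-1}\ (j>1),\qquad Dp_1=0.$$

With $s\equiv2r-1$, we have $D^sv_1=\pm p_1$ and $D^{s+1}v_1=0$. Leibniz's rule gives $D^{3s}K_2=0$, and therefore

$$D^{3s}K=\pm\frac{(3s)!}{(s!)^3}\,K_3(p_1).$$

This Hamiltonian belongs to $\mathfrak g$ and is cubic. By Lemma 5.2(ii), $K_3=0$. Now use (10). ◊

# 6 Classification for Elliptic Diffusions

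In this section $\alpha=g^{-1}$ is nondegenerate, $\nabla$ is the Levi-Civita connection, and frames are orthonormal. Put

$$h\equiv\mathcal L_\xi g,\qquad (h^2)_{ij}\equiv h_{il}\,g^{lr}h_{rj},\qquad T_{ijl}\equiv g_{lr}C^r_{ij}.$$

## 6.1 Lemma

*The last two conditions of (2) hold if and only if $T$ is totally symmetric and $\mathcal L_\xi T=0$. In that case $T=\frac12\nabla h$.*

**Proof:** The variation formula for the Levi-Civita connection is

$$2T_{ijl}=\nabla_ih_{jl}+\nabla_jh_{il}-\nabla_lh_{ij}.$$

It gives $\nabla_ih_{jl}=T_{ijl}+T_{ilj}$. Hence $T$ is totally symmetric exactly when $\nabla h$ is, and then $\nabla h=2T$. In that case

$$(\mathcal L_\xi\nabla h)_{ijl}=\nabla_i(\mathcal L_\xi h)_{jl}-C^r_{ij}h_{rl}-C^r_{il}h_{jr},\qquad \nabla_i(h^2)_{jl}=2\bigl(C^r_{ij}h_{rl}+C^r_{il}h_{jr}\bigr).$$

Consequently $2\mathcal L_\xi T=\nabla(\mathcal L_\xi h-\frac12h^2)$. ◊

## 6.2 Theorem (Two-Moment Closure)

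*Suppose that $\alpha$ is nondegenerate and $\psi$ is an immersion.*

*(i) Some two-moment family is closed to order 1 if and only if (2) holds. In that case the family whose exponent in normal coordinates is*

$$\tfrac12Q(u,u)-\tfrac{\gamma}{12}(\nabla_uh)(u,u)\tag{13}$$

*is closed, with error $O(\gamma^2)$.*

*(ii) Some two-moment family is closed to order 2 if and only if (2) holds, $g$ is flat, and $\nabla d\psi=0$. In that case the error $O(\gamma^3)$ is attained.*

**Proof:** Steps I to IV assume that a family is closed to order $k$, so that Section 5 applies along every orbit. Steps V and VI prove the converses.

**Step I.** We show that $e\equiv\frac12|v|^2$ belongs to $\mathfrak g$. By Lemma 5.2(i) and (12), $\mathfrak g$ contains

$$K\circ K,\quad (K\circ K)\circ K,\quad\dots$$

Their quadratic parts are nonzero constant multiples of $J^2(v,v),J^3(v,v),\dots$. Since $J$ is invertible, the Cayley–Hamilton theorem expresses the identity as a combination of $J^2,J^3,\dots$, with smooth coefficients. Thus $e+c\in\mathfrak g$ for some $c=c(t,v)=O(|v|^3)$.

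The Gauss lemma gives $g^{ij}(v)v^j=v^i$, so that $e\circ f=v\cdot\partial f$. Therefore $\mathfrak g$ contains

$$(e+c)\circ(e+c)-2(e+c)=2(v\cdot\partial c-c)+c\circ c .$$

This vanishes by Lemma 5.2(ii). If $c_d$ were the lowest nonzero part of $c$, the lowest part of this expression would be $2(d-1)c_d\ne0$. Hence $c=0$.

**Step II.** By (12), $e\circ K=\{e,DK\}$ lies in $\mathfrak g$. So does

$$e\circ(e\circ K)-2\,e\circ K=\sum_{d\le k+2}d(d-2)K_d .$$

Lemma 5.2(ii) gives $K_3=0$, so $J$ is a Killing tensor. If $k=2$, it also gives $K_4=0$.

**Step III.** We next introduce a grading. Define $F(t,v)$ by $F(t,0)=0$ and $v\cdot\partial F=v\cdot w$, through degree $k+2$. Thus

$$F_2=\tfrac12\langle v,Av\rangle,\qquad F_3=\tfrac16T(v,v,v).$$

Put $\tilde p\equiv p+\partial F$. The Poisson bracket has the same form in $(v,\tilde p)$ as in $(v,p)$. The algebra $\mathfrak g$ contains

$$E\equiv De=v\cdot p+v\cdot w=v\cdot\tilde p .$$

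Define the **index** of a monomial to be its degree in $v$ minus its degree in $\tilde p$. The map $f\mapsto\{f,E\}$ multiplies each monomial by its index. Taking polynomials in this map shows that, for $f\in\mathfrak g$, the part of $f$ of any given index lies in $\mathfrak g$.

For the rest of this step we may take $k=1$. Since $\partial_tE=v\cdot\partial(\partial_tF)=\{E,-\partial_tF\}$, we have $DE=\{E,\tilde H\}$, where

$$\tilde H\equiv H-\partial_tF=\tfrac12|\tilde p|^2+(w-\partial F)\cdot\tilde p-U,\qquad U\equiv\partial_tF+w\cdot\partial F-\tfrac12|\partial F|^2 .$$

Hence every part of $\tilde H$ of nonzero index belongs to $\mathfrak g$. The parts of index 1 and 3 are

$$(w_2-\partial F_3)\cdot\tilde p\qquad\text{and}\qquad -U_3 .$$

Both are cubic, so both vanish by Lemma 5.2(ii).

The equation $w_2=\partial F_3$ says that $\frac12C(v,v)$ is the gradient of $\frac16T(v,v,v)$. This means that $T$ is totally symmetric. Using it, we find

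$$U_3=\partial_tF_3+Av\cdot\partial F_3=\tfrac16(\mathcal L_\xi T)(v,v,v).$$

So $\mathcal L_\xi T=0$. Together with Step II and Lemma 6.1, this proves (2).

**Step IV.** Now let $k=2$. Separate $\epsilon\kappa_z=-\epsilon\langle z,\Psi\rangle$ by index. This shows that $\epsilon\langle z,\Psi_d\rangle\in\mathfrak g$ for $d=1,2,3$ and all $z$.

By Lemma 5.2(ii), $\Psi_3=0$. Since $K_4=0$, formula (10) gives $\Psi_2=0$. Thus $\nabla d\psi=0$.

Because $d\psi$ is injective, the case $d=1$ gives $\epsilon v^i\in\mathfrak g$ for every $i$. Therefore $\mathfrak g$ contains

$$D(\epsilon v^i)=\epsilon\bigl(g^{ij}(v)\,\tilde p_j+w^i-g^{ij}(v)\,\partial_jF\bigr).$$

Its part of index 1 is $\epsilon\,g_2^{ij}(v)\,\tilde p_j$ plus a linear combination of the $\epsilon v^l$. Here $g_2^{ij}$ is the quadratic part of the inverse metric. Subtract the linear combination and apply Lemma 5.2(ii), to obtain $g_2^{ij}=0$.

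In normal coordinates, $g_2(v)$ is one third of the Jacobi operator of $v$. So all sectional curvatures vanish, and $g$ is flat.

**Step V.** Assume (2), and take $S=-\frac16T(v,v,v)$, which corresponds to (13). In (9) we have

$$\partial_tS+\partial S\cdot Av=-\tfrac16(\mathcal L_\xi T)(v,v,v)=0,\qquad \partial S\cdot\alpha Qv=-\tfrac12Q(v,C(v,v)),\qquad\nabla\alpha=0.$$

So $\Phi_t$ preserves this shape. Since $K_3=0$, so does $\Theta$. Proposition 3.2 completes the proof of (i).

**Step VI.** Assume in addition that $g$ is flat and $\nabla d\psi=0$. In local Cartesian coordinates $T_{ijl}=\partial_i\partial_j\xi_l$. Total symmetry of $T$ means that

$$\xi=\partial G+\Omega x$$

for a function $G$ and a constant skew matrix $\Omega$. Then $T=\partial^3G$. Differentiating three times shows that

$$\mathcal L_\xi T=\partial^3\hat U,\qquad \hat U\equiv\tfrac12|\partial G|^2+\Omega x\cdot\partial G=\tfrac12|\xi|^2-\tfrac12|\Omega x|^2 .\tag{14}$$

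So $\hat U$ is a polynomial of degree at most 2.

Take as shape the 4-jets of the form $V=f-G$, where $f$ is the quadratic polynomial which gives $V$ the prescribed 2-jet. This is defined globally, because $T$ determines $G$ up to a quadratic polynomial. The first equation of (4) becomes

$$\partial_tf+\Omega x\cdot\partial f+\tfrac12|\partial f|^2=\hat U,$$

which preserves quadratic polynomials. Since $\psi$ is totally geodesic, $\Psi$ is linear. Hence $K$ is quadratic and $\kappa_z$ is linear. Finally, $\mathcal T_V$ consists of all quadratic polynomials. So (7) holds with $k=2$, and Proposition 3.2 proves (ii). ◊

## 6.3 Corollary (Compact State Spaces)

*Suppose that $N$ is compact, $\alpha$ is nondegenerate, and $\psi$ is an immersion. The following are equivalent:*

*(a) some two-moment family is closed to order 1;*

*(b) the Levi-Civita Gaussian family is closed to order 1;*

*(c) $\xi$ is a Killing vector field and $J$ is a Killing tensor.*

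**Proof:** A Killing field is affine, so (c) implies (b) by Theorem 4.2. Clearly (b) implies (a). It remains to deduce $h=0$ from (2).

Put $\tau\equiv\operatorname{tr}h$. Since $\xi\tau=\operatorname{tr}\mathcal L_\xi h-|h|^2$, the last condition of (2) shows that

$$\operatorname{tr}\bigl(\mathcal L_\xi h-\tfrac12h^2\bigr)=\xi\tau+\tfrac12|h|^2\tag{15}$$

is constant. Symmetry of $\nabla h$ gives $\operatorname{div}h=d\tau$. Therefore

$$\int_N|h|^2=2\int_N\langle\nabla\xi,h\rangle=-2\int_N\xi\tau ,$$

and the constant in (15) is zero.

At a maximum or minimum of $\tau$ we have $\xi\tau=0$. So $h=0$ there by (15), and hence $\tau=0$ there. It follows that $\tau\equiv0$, and then (15) gives $h\equiv0$. ◊

## 6.4 Examples

**Euclidean noise.** By (14), the two conditions on the drift in (2) say that

$$\partial_i\xi_j-\partial_j\xi_i\ \text{ is constant},\qquad |\xi|^2\ \text{ is a polynomial of degree at most 2}.$$

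The exact Beneš–Yau filters require instead that $|\xi|^2+\gamma^2\operatorname{div}\xi$ be quadratic, with the same condition on the curl. For example, take $\xi(x)=\sqrt{1+x^2}$ and $\psi(x)=x$ on $\mathbb R$. No connection gives a Gaussian family closed to order 1, but a skewed family is closed to order 2.

**Attitude estimation.** Give $SO(3)$ a bi-invariant metric, and let $\xi$ be left or right invariant. Observe $\psi(R)=(Ra_1,Ra_2)\in\mathbb R^6$, for linearly independent vectors $a_1,a_2$. Along a geodesic $Re^{tv}$ the speed of $\psi$ is constant, so (1) holds. Since the metric is curved, the best error of any two-moment family has order exactly $\gamma^2$.

**A sensor with non-constant information.** Let the state be Brownian motion in the plane. Let $\psi$ be the identity map into the plane with the metric

$$J=dx^2+dy^2+(x\,dy-y\,dx)^2 .$$

Straight lines have constant $J$-speed, by conservation of angular momentum. The sensor is not totally geodesic, so again the best error has order exactly $\gamma^2$.

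**Range and bearing.** Suppose that, on some open set of positions in the plane, $J=a\,dr^2+c\,d\theta^2$, for constants $a,c\ge0$ which are not both zero. Along a unit speed line at distance $\ell>0$ from the origin, the squared $J$-speed is

$$a-a\ell^2/r^2+c\ell^2/r^4 ,$$

which is not constant on any interval. By Theorem 5.3, no two-moment family is closed to order 1, whether the target's position, velocity or acceleration is a Brownian motion. For these models, no choice of coordinates, connection or smooth skewness correction improves on the error of order $\gamma$ for all priors in the family and all sampling intervals.

# References

[1] A. Barrau and S. Bonnabel, The invariant extended Kalman filter as a stable observer. *IEEE Trans. Automat. Control* 62 (2017), 1797–1812.

[2] V. E. Beneš, Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics* 5 (1981), 65–92.

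[3] R. W. Brockett and J. M. C. Clark, The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*, Academic Press, 1980.

[4] M. Cohen de Lara, Finite-dimensional filters, Parts I and II. *SIAM J. Control Optim.* 35 (1997).

[5] R. W. R. Darling, Geometrically intrinsic nonlinear recursive filters I: Algorithms. arXiv:math/9809028.

[6] R. W. R. Darling, Geometrically intrinsic nonlinear recursive filters II: Foundations. arXiv:math/9809029.

[7] Y. Ge, P. van Goor and R. Mahony, The geometry of extended Kalman filters on manifolds with affine connection. arXiv:2506.05728.

[8] O. Hijab, Asymptotic Bayesian estimation of a first order equation with small diffusion. *Ann. Probab.* 12 (1984), 890–902.

[9] P. Hougaard, Parametrizations of non-linear models. *J. Roy. Statist. Soc. B* 44 (1982), 244–252.

[10] M. R. James and J. S. Baras, Nonlinear filtering and large deviations: a PDE-control theoretic approach. *Stochastics* 23 (1988), 391–412.

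[11] M. Kurisaki, Finite cumulant towers for small-system-noise expansions in nonlinear filtering. arXiv:2610.21986.

[12] S. K. Mitter, On the analogy between mathematical problems of non-linear filtering and quantum physics. *Ricerche di Automatica* 10 (1979), 163–216.

[13] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* 51 (1991), 843–885.

[14] S. S.-T. Yau, Complete classification of finite-dimensional estimation algebras of maximal rank. *Internat. J. Control* 76 (2003), 657–677.

[15] When geometry is not enough: expressivity limits of Fisher-metric Gaussian approximations. arXiv:2612.09160.
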